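# Stubborn Agents: Regret Bounds of Concurrent Reinforcement Learning with Few Policy Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that jointly learn a communicating MDP with $S$ states, $A$ actions and diameter $D$, for $T$ steps and without resets. Existing guarantees, including those for concurrent Thompson sampling, allow every agent at least order $SA\log T$ policy changes. We ask what the team can achieve if each member may change its deterministic stationary policy only $k$ times.

For large teams and long horizons, we answer this for every $k\ge1$. The minimax per-agent regret is
$$\tilde\Theta\Big(B_k+\frac{SA}{n}B_{k-1}\Big),\qquad B_k=T^{\alpha_k}\Big(\frac{DSA}{n}\Big)^{1-\alpha_k},\qquad \alpha_k=\frac1{2-2^{-k}}.$$
The second term arises because about $SA$ agents must each spend one switch on discovering the environment. As a consequence, about $\log_2\log T$ switches per agent are necessary and sufficient for the optimal rate $\sqrt{DSAT/n}$, with no factor of $S$, $A$ or $D$. Agents that share one policy need $\Omega(SA)$ switches just to avoid linear regret.

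## 1 Introduction

A fleet of vehicles or a bank of servers can pool its experience and learn faster than any one member. Concurrent reinforcement learning (RL) models this by $n$ agents acting in independent copies of one Markov decision process (MDP). In such a system, reporting an observation is often cheap, while replacing the controller of a running unit is expensive. It is therefore natural to count how often each unit is updated.

Chen et al. [1] study concurrent Thompson sampling, motivated by the diverse exploration that a team makes possible. In the infinite-horizon setting they report total regret $\tilde O(DS\sqrt{ATn})$. Their algorithm for that setting gives all agents the same policy and replaces it whenever a visit count doubles, up to $SA\log_2(8nT/SA)$ times. Agarwal et al. [2] obtain the same rate with $O(nSA\log(nT))$ synchronizations. Both follow the doubling rule of UCRL2 [3], so adding agents does not reduce their bounds on updates per agent. For one agent, the optimal regret is $\tilde\Theta(\sqrt{DSAT})$ [3, 4].

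Limited adaptivity has mostly been studied with resets. The exponents $\alpha_k$ and their time grid come from bandits with $k+1$ batches [5, 6]. For episodic MDPs with horizon $H$, Bai et al. [7] connect low switching cost to concurrent learning. Qiao et al. [8] obtain square-root regret with $O(HSA\log\log T)$ switches and show that $\Omega(HSA)$ are needed. Zhang et al. [9] obtain near-optimal regret with $O(H+\log\log T)$ batches. They and Barnea et al. [10] show that nearly $H$ batches are unavoidable with polynomial resources.

These works count the updates of the system as a whole. A team can update different members at different times, and so adapt often although each member adapts rarely. To our knowledge, the resulting tradeoff has not been determined.

### 1.1 Our Contributions

We prove matching upper and lower bounds for every switch budget (Theorems 3.1 and 4.1). They match when $n\ge\tilde\Omega(SA)$, $T\ge n^3\,\mathrm{poly}(S,A,D,\log nT)$, and $S,D$ are at least of order $\log^2(nT)$.

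| Switches per agent | Minimax per-agent regret, up to logarithms |
|---|---|
| $1$ | $SAT/n$ |
| $2$ | $T^{4/7}(DSA/n)^{3/7}+(SA/n)\,T^{2/3}(DSA/n)^{1/3}$ |
| $\log_2\log_2(nT)$ or more | $\sqrt{DSAT/n}$ |

The benefit of cooperation can far exceed the usual $1/\sqrt n$. When $k=2$ and the second term dominates, per-agent regret scales as $n^{-4/3}$. Adding agents then lowers the *total* regret of the team.

For every team size, we attain the optimal rate with $O((1+SA/n)\log\log T)$ switches per agent (Theorem 3.2), and show that $\Omega(SA/n+\log\log T)$ are necessary. A team with one shared policy needs $\Omega(SA)$. This gives a provable advantage to the diversity advocated in [1].

## 2 Problem Formulation

We use the infinite-horizon model of [1]. The MDP has at most $S$ states, $A$ actions, known rewards $r\in[0,1]$ and an unknown kernel $P$. Its diameter is at most $D$, meaning that each state can be reached from any other in expected time at most $D$. Here $S,A,D\ge2$ are integers. At times $t=0,\dots,T-1$, all agents act and their transitions are drawn independently.

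**Definition 2.1.** A *policy* is a map from states to actions. An algorithm has *switch budget $k$* if it gives each agent an initial policy and replaces each agent's policy at most $k$ times. It knows $S,A,D,n,T$, may randomize, and may base the times and contents of replacements on all past observations.

**Definition 2.2.** With $\lambda^*$ the optimal gain, the *per-agent regret* is
$$T\lambda^*-\frac1n\,\mathbb E\sum_{p=1}^n\sum_{t<T}r(s_t^p,a_t^p).$$
We write $\mathcal R_k$ for its infimum over algorithms with budget $k$, in the worst case over MDPs and initial states.

For a function $g$ on states, put $\nabla g(s,a)=g(s)-P_{s,a}g$. Its *span* is $\max g-\min g$. A *flow* is a stationary distribution $\mu$ on state-action pairs, that is, a distribution with $\langle\mu,\nabla g\rangle=0$ for all $g$.

**Lemma 2.1. (Optimality equation [11, Chapters 8–9], [3])** For a communicating kernel and any function $f$ on pairs, there is $g$ with $f-\max_\mu\langle\mu,f\rangle\le\nabla g$, with equality for some action in every state. For $f=r$, the maximum is $\lambda^*$ and we can take $g=h$ with values in $[0,D]$.

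The *gap* is $\Delta=\lambda^*-r+\nabla h\in[0,D+1]$. Between two bounded stopping times, an agent's expected regret differs from its expected total gap by at most $D$. In particular, it is at least $-D$.

**Notations.** Let $L=\lceil\log_2(nT)\rceil$, $b=DSA/n$ and $x=T/b$, so that $B_k=bx^{\alpha_k}$ and $B_0=T$. Constants in $O$ and $\Omega$ are absolute, and tildes hide powers of $L$. Throughout, for a sufficiently large absolute constant $C$, we assume
$$T\ge n^3(SADL)^C.\tag{2.1}$$
Let $k^*$ be the largest integer with $2^{k^*+3}\le\log_2x$. Since $2^{-j-2}\le\alpha_j-\frac12\le2^{-j-1}$, we have $B_j=\Theta(\sqrt{bT})$ for all $j\ge k^*-1$.

We write $N(s,a)$ for the team's visit count and $\hat P$ for the empirical kernel. Hats denote quantities computed in $\hat P$. A *greedy* policy uses only pairs with $\hat\Delta=0$. A *run* is an initial stretch of one agent's execution of a newly assigned policy.

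## 3 Upper Bounds

**Intuition.** A few agents first discover the MDP in relay, spending one switch each. The others then switch on the batched-bandit grid. Between switches, they must keep collecting the right data over very long periods. This is the main difficulty, because a small model error can move a stationary policy into a different recurrent class. We show that it suffices to use policies that return quickly to a fixed state.

We may assume there are exactly $S$ states, since the bounds increase with $S$. For a large absolute constant $C_0$, set
$$\iota=C_0L,\quad K=384DSL^2,\quad \zeta=\frac1{100SA},\quad \Gamma=\frac{147KS\iota}{\zeta},\quad J=3SA,\quad e(W)=150\sqrt{\frac{D\iota}W}.$$

**Definition 3.1.** Let $\sigma(s,a)$ be the standard deviation of $h$ under $P_{s,a}$, and let $w=\sigma\sqrt{\iota/N}+\Gamma/N$. The data are *$\epsilon$-accurate* if $N\ge\Gamma^2$ everywhere and every flow $\mu$ of $P$ satisfies
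$$\langle\mu,w\rangle\le\tfrac1{10}\langle\mu,\epsilon+\Delta\rangle .$$

Accuracy is preserved when $N$ or $\epsilon$ increases. The algorithm never has to test it.

**Proposition 3.1. (Design)** Let $1/(nT)\le\epsilon\le1$. From the data and $\epsilon$ one can compute a *design*, consisting of policies $\pi_1,\dots,\pi_J$ and weights $\omega_i\in[\epsilon/2,1]$. If the data are $\epsilon$-accurate, the following hold on the good event of Appendix A, from any starting states.

- **(a)** A greedy run of length $u$ has total gap at most $3\epsilon u+96D\iota$.
- **(b)** A run of $\pi_i$ of length $u\ge\omega_i\Gamma/\epsilon$ has total gap at most $5\epsilon u/\omega_i$.
- **(c)** Let $W\ge(48\Gamma)^2$. Suppose that for each $i$ the team performs disjoint runs as in (b), of total length between $\omega_iW/2$ and $\omega_iW$. Then the data become $e(W)$-accurate.

### 3.1 Regret Bound Under a Given Switch Budget

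**Algorithm.** We may assume $k\le k^*$, since larger budgets improve the claimed bound only by a constant factor. Define two grids:
$$t_j=\lceil bx^{\alpha_k/\alpha_j}\rceil\quad(0\le j\le k),\qquad t'_j=\lceil bx^{\alpha_{k-1}/\alpha_j}\rceil\quad(0\le j\le k-1).$$
They start at $\lceil B_k\rceil$ and $\lceil B_{k-1}\rceil$, and both end at $T$. Direct calculation, using $\alpha_{k-1}-\alpha_k\ge2^{-k-2}$, gives
$$2t_j\le t'_j\le t_{j+1},\qquad t_{j+1}\sqrt{b/t_j}\le2B_k,\qquad t'_{j+1}\sqrt{b/t'_j}\le2B_{k-1}.\tag{3.1}$$
Let $u_0=\lfloor t_0/(2L)\rfloor$, and let $q^*=2^R$ be the largest power of two with $Jq^*\le n/4$.

We set aside $7SAL$ *reserve* agents, each of which receives at most one special task. The other agents are *regular*. To *deploy a design at strength $q$*, assign $\lfloor q\omega_i\rfloor$ regular agents to each $\pi_i$ with $q\omega_i>1$. The remaining policies are *light*, and each is the special task of a fresh reserve agent.

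**Algorithm 1: Staggered Deployment**

1. **Discovery.** A pair is *known* once it has $\Gamma^2$ samples. While some pair is unknown, give a fresh reserve agent a policy that plays an unknown action wherever one exists. Elsewhere, the policy minimizes the expected time in $\hat P$ to reach such a state. Move to the next reserve agent when a new pair becomes known.
2. **Ramp-up.** From time $\lfloor t_0/2\rfloor$, run stages $i=0,\dots,R$, each of length $u_0$. Stage $i$ deploys a design at strength $2^i$, using agents that have not yet switched. It uses $\epsilon=1$ for $i=0$ and $\epsilon=e(2^{i-1}u_0)$ otherwise. All these agents start at once and keep their policies when the stage ends.
3. **Regular switches.** At time $t_j$, for $0\le j<k$, deploy a design at strength $q^*$, using $\epsilon_0=e(q^*u_0)$ and $\epsilon_j=e(q^*(t_j-t_{j-1}))$ for $j\ge1$. Other regular agents take the greedy policy. At $t_0$, only agents that have not yet switched take part. At $t_{k-1}$, light policies are ignored.
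4. **Reserve switches.** At time $t'_j$, for $0\le j\le k-2$, reserve agents take the greedy policy.
5. **Light policies of step 3.** Let $\phi=q^*\omega_i\le1$. The responsible agent starts $\pi_i$ at time $t'_j-\lfloor\phi(t'_j-t_j)\rfloor$ and runs it for $\lfloor\phi(t_{j+1}-t_j)\rfloor$ steps. It then takes the greedy policy computed at $t'_j$. This replaces its switch in step 4.

If a step cannot be carried out, all agents keep their policies from then on.

Step 1 distributes the known-state exploration of Kearns and Singh [12] over the team. Step 5 is needed because a light policy may be too costly to hold for a whole phase. Placing its run across $t'_j$ makes entering and leaving it cost only one extra switch.

**Theorem 3.1. (Regret Bound for Every Budget)** If $n\ge28SAL$, then for every $k\ge1$,
$$\mathcal R_k=O\Big(L^3\Big(B_k+\frac{SA}nB_{k-1}\Big)\Big).$$

**Proof Sketch:** By Proposition 3.1, the data are $\tilde O(\sqrt{b/t})$-accurate at each switching time $t$ of either grid. By (3.1), regular agents then pay $\tilde O(B_k)$ on average, and reserve agents pay $\tilde O(B_{k-1})$ outside their light runs. The ramp-up costs form a geometric sum. The full proof is in Appendix C.

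### 3.2 Optimal Rate for Any Team Size

**Theorem 3.2. (Optimal Rate with Few Switches)** For every $n\ge1$, per-agent regret $\tilde O(\sqrt{DSAT/n})$ is attainable with switch budget $O((1+SA/n)\log L)$.

**Proof Sketch:** In each of the $O(\log L)$ phases, the agents divide the $J$ design policies among themselves and run them in turn. See Appendix C.

## 4 Lower Bounds

**Theorem 4.1. (Lower Bound for Every Budget)** Suppose $S,D\ge CL^2$. For all $n,k\ge1$,
$$\mathcal R_k=\Omega\Big((\log L)^{-4}\Big(B_k+\min\Big\{1,\frac{SA}n\Big\}B_{k-1}\Big)\Big).$$
Moreover, for an absolute constant $c_0>0$, the worst-case regret is $\Omega(T)$ if $nk<c_0SA$. The same holds if $k<c_0SA$ and all agents always share one policy.

**Proof Sketch:** The MDP is a maze followed by a rewarding circuit. Leaving the maze consumes $\Omega(SA)$ switches. The circuit contains several bandit problems whose answers emerge at different time scales, and an agent with few switches left cannot respond to all of them. The full proof is in Appendix D.

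**Remark 4.1.** These bounds hold on average over explicit priors, so they also apply to Bayesian regret. Since $\alpha_k-\frac12\ge2^{-k-2}$, regret $\tilde O(\sqrt{bT})$ requires $k\ge\log_2L-\log_2\log L-O(1)$. Under Theorem 3.1, the budget $k^*\le\log_2L$ suffices.

## 5 Conclusion

We have determined, up to logarithms, how the regret of a large team depends on the number of policy changes allowed to each member. A communicating MDP costs as much as a batched bandit with $DSA$ arms, plus the loss of one switch by about $SA$ agents.

Our algorithm knows $D$ and $T$, and we make no claim about its running time. We leave open shorter horizons, randomized policies, and the factor $\log\log T$ between our switch bounds for small teams. It would also be interesting to know whether a staggered form of Thompson sampling attains the same tradeoff.

# Supplementary Material

## A Useful Lemmas

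In the next three lemmas, $f$ and $f'$ are nonnegative functions on pairs.

**Lemma A.1. (Potentials)** Suppose $\langle\mu,f\rangle\le\langle\mu,f'\rangle$ for every flow of a communicating kernel. Suppose also that each state can be reached from any other in finite expected time and at expected $f'$-cost at most $\Lambda$. Then $f-f'\le\nabla g$ for some $g$ of span at most $\Lambda$. If some flow gives equality, we can also require $f-f'=\nabla g$ on the pairs of some policy.

*Proof.* Apply Lemma 2.1 to $f-f'$. Summing along a trip from $s$ to $z$ gives $g(s)-g(z)\ge-\Lambda$. ∎

A fastest trip in $P$ has expected length at most $D$, and hence expected total gap at most $2D$.

**Lemma A.2. (Concentration)** Suppose $f,f',g$ are fixed when an agent adopts a policy, $g$ has span at most $\Lambda$, and $f-f'\le\nabla g$ on the pairs of that policy. With probability at least $1-e^{-\iota}$, runs of all lengths satisfy
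$$\textstyle\sum f\le1.1\sum f'+12\Lambda\iota .$$

*Proof.* Shift $g$ into $[10\Lambda,11\Lambda]$. The process $g(s_u)\prod_{t<u}g(s_t)/P_{s_t,a_t}g$ is a positive martingale. By Ville's inequality, with the stated probability, $\sum_{t<u}\log(g/Pg)\le\iota+0.1$ for all $u$. By the mean value theorem, each summand is at least $f/(11\Lambda)-f'/(10\Lambda)$. ∎

**Lemma A.3. (Transfer)** Let $\eta=\|\sqrt P-\sqrt{\hat P}\|_2$ at each pair. For any $g$ of span at most $\Lambda$, there is $G$ of span at most $\Lambda$ such that, at each pair,
$$f-f'\le\hat\nabla g\quad\Longrightarrow\quad0.9f-f'-21\Lambda\eta^2\le\nabla G .$$

*Proof.* Shift $g$ into $[0,\Lambda]$ and put $G=\psi(g)$, where $\psi(u)=u-u^2/(20\Lambda)$. Then $\psi'\in[0.9,1]$. Writing
$$\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$$
and applying this to $g-Pg$ gives
$$|(\hat P-P)g|\le2\eta\sqrt{\mathrm{Var}_P(g)}+\Lambda\eta^2\le\frac{\mathrm{Var}_P(g)}{20\Lambda}+21\Lambda\eta^2 .$$
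Hence $PG=\psi(Pg)-\mathrm{Var}_P(g)/(20\Lambda)\le\psi(\hat Pg)+21\Lambda\eta^2$. Finally, $\psi(g)-\psi(\hat Pg)\ge0.9f-f'$ by the mean value theorem. ∎

**Good event.** The successive outcomes of each pair, ordered by time and then by agent, can be drawn in advance as an i.i.d. sequence. We require that, for every pair and every $1\le N\le nT$,
$$\eta^2\le S\iota/N,\qquad|(P-\hat P)h|\le\sigma\sqrt{\iota/N}+D\iota/N.\tag{A.1}$$
For a given pair and count, the first inequality fails with probability at most $(N+1)^Se^{-S\iota}$, by the method of types and $\eta^2\le\mathrm{KL}(\hat P\|P)$. The second fails with probability at most $2e^{-\iota/2}$, by Bernstein's inequality.

The good event also includes the conclusion of Lemma A.2 in its at most $SA+2$ applications per assigned policy, and the time bound in the next lemma. For large $C_0$, a union bound gives it probability at least $1-1/T$.

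**Lemma A.4. (Discovery)** Step 1 uses at most $SA$ switches. Outside the failure of (A.1) and an event of probability $e^{-\iota}$, it ends by time $\lfloor t_0/2\rfloor$. From then on the data are $1$-accurate and $\hat P$ has diameter at most $2D$.

*Proof.* Each handover follows a newly known pair, which gives the switch count. On known pairs, $\|P-\hat P\|_1\le2\eta\le1/(2D)$. Thus changing kernels changes the one-step expectation of a function of span at most $2D$ by at most $1/2$.

Let $U$ be the set of states with an unknown action. The minimal expected time to reach $U$ in $P$ is at most $D$. Under the fastest policy, this function has drift $-1$ in $P$, hence drift at most $-1/2$ in $\hat P$. So $U$ can be reached in expected time at most $2D$ in $\hat P$. By the same argument in reverse, the fastest policy for $\hat P$ reaches $U$ in expected time at most $4D$ in $P$.

The active agent therefore plays an unknown pair in each block of $9D$ steps with conditional probability at least $1/2$. With $m=\lceil\Gamma^2\rceil$, its turn ends after at most $SAm$ such plays. By Hoeffding's inequality this takes at most $8SAm$ blocks, except with probability $e^{-SAm}$. The total time is $O(S^2A^2D\Gamma^2)$, which is less than $\lfloor t_0/2\rfloor$ by (2.1).

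Once all pairs are known, the drift argument with a single target bounds the diameter of $\hat P$. Also $w\le D\sqrt\iota/\Gamma+1/\Gamma\le1/10$, which gives $1$-accuracy. ∎

## B Proof of Proposition 3.1

Assume that the data are $\epsilon$-accurate, and define the known cost $c=\epsilon+\hat\Delta$. Every flow of $\hat P$ has average cost in $[\epsilon,2]$. A fastest trip in $\hat P$ has expected $c$-cost at most $6D$, and expected $(c+1)$-cost at most $8D$.

### B.1 Comparing True and Empirical Gaps

**Lemma B.1.** Every flow $\mu$ of $P$ satisfies $\langle\mu,c\rangle\le2\langle\mu,\epsilon+\Delta\rangle$. Moreover, for some $G$ of span at most $8D$,
$$\Delta+w-2c\le\nabla G.\tag{B.1}$$

*Proof.* Let $\delta=\hat\lambda^*-\lambda^*$, with positive and negative parts $\delta_\pm$. The function $g=\hat h-h$ has span at most $3D$, and
$$\hat\nabla g=\hat\Delta-\Delta-\delta-(P-\hat P)h.$$
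Apply Lemma A.3 to $g$ and to $-g$, and use (A.1). This gives $G_1,G_2$ of span at most $3D$ with
$$0.9(\hat\Delta+\delta_-)-\Delta-\delta_+-w\le\nabla G_1,\tag{B.2}$$
$$0.9(\Delta+\delta_+)-\hat\Delta-\delta_--w\le\nabla G_2.\tag{B.3}$$

If $\delta<0$, average (B.2) over an optimal flow of $P$, on which $\Delta=0$. If $\delta>0$, average (B.3) over a stationary distribution in $P$ of the greedy policy, on which $\hat\Delta=0$. In both cases, accuracy gives $|\delta|\le\epsilon/9$.

Averaging (B.2) over any flow now gives $0.9\langle\mu,\hat\Delta\rangle\le1.1\langle\mu,\Delta\rangle+0.22\epsilon$, which proves the first claim.

By accuracy and Lemma A.1, $w-(\epsilon+\Delta)/10\le\nabla G_3$ for some $G_3$ of span at most $0.3D$. Then (B.1) holds with $G=2G_2+4G_3$. ∎

Since $c=\epsilon$ on the pairs of the greedy policy, (B.1) and Lemma A.2 prove part (a).

### B.2 Anchored Policies

In this subsection the kernel is $\hat P$. For a policy $\pi$ with a unique stationary distribution $\hat\mu_\pi$, put $\gamma_\pi=\langle\hat\mu_\pi,c\rangle$. Call $\pi$ *anchored* if some state $z$, with hitting time $\tau_z$, satisfies
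$$\hat{\mathbb E}^\pi_s\sum_{t<\tau_z}\big(c(s_t,a_t)+\gamma_\pi\big)\le K\quad\text{for every }s.$$
The next lemma shows that anchored policies collect any nonnegative quantity almost as cheaply as arbitrary flows do.

**Lemma B.2. (Anchoring)** For every nonzero $v\ge0$, there is an anchored policy $\pi$ with
$$\frac{\langle\hat\mu_\pi,v\rangle}{\gamma_\pi}\ge\frac15\max_\mu\frac{\langle\mu,v\rangle}{\langle\mu,c\rangle}.$$

*Proof.* Let $\rho(\beta)=\max_\mu\langle\mu,v\rangle/\langle\mu,c+\beta\rangle$. This is positive because some flow has full support. Choose $\beta\in[\epsilon,1]$ maximizing $\beta^{1/L}\rho(\beta)$, and write $\rho=\rho(\beta)$. Since $\epsilon^{1/L}\ge1/2$ and $c\ge\epsilon$,
$$\rho\ge\rho(\epsilon)/2\ge\rho(0)/4.$$

Take a flow attaining $\rho$, and a state $z$ contributing at least a $1/S$ share of its value $\langle\mu,v\rangle$. Put $\theta=1/(4L)$, and obtain $v'$ by multiplying $v$ by $1+\theta$ at $z$. The maximal ratio $\rho'$ of $v'$ to $c+\beta$ satisfies
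$$(1+\theta/S)\rho\le\rho'\le(1+\theta)\rho.$$
Lemma A.1 gives $g,g'$ of span at most $8D$ and a policy $\pi$ such that
$$v/\rho-(c+\beta)\le\hat\nabla g\ \text{ everywhere},\qquad v'/\rho'-(c+\beta)=\hat\nabla g'\ \text{ on the pairs of }\pi.$$

Run $\pi$ from any state until time $\min(\tau_z,u)$. Let $V$ and $Z$ be the expected sums of $v$ and of $c+\beta$. Since $v'=v$ away from $z$,
$$\rho'(Z-8D)\le V\le\rho(Z+8D).$$
Hence $Z\le24DS/\theta=96DSL$ for every $u$. So $z$ is reached from every state, and $\hat\mu_\pi$ is unique. Averaging the equation for $g'$ gives
$$\langle\hat\mu_\pi,v\rangle\ge\rho\,(\gamma_\pi+\beta)/(1+\theta).\tag{B.4}$$
This implies the claimed ratio.

It remains to show that $\gamma_\pi\le4L\beta$, because the anchoring sum is then at most $4L\cdot96DSL=K$. If $\beta>1/2$, this follows from $\gamma_\pi\le2$. Otherwise, suppose $\gamma_\pi>\beta/\theta$. Then $\gamma_\pi+2\beta\le(1+\theta)(\gamma_\pi+\beta)$, and (B.4) gives
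$$\rho(2\beta)\ge\rho/(1+\theta)^2>2^{-1/L}\rho.$$
This contradicts the choice of $\beta$. ∎

### B.3 The Design

We apply the optimal-design argument of [13] to flows normalized by their cost. The resulting weights are a form of inverse gap weighting [14].

Let $\bar\mu$ maximize $\sum_y\log\bar\mu(y)$, where $y$ ranges over pairs, on the convex hull of $\{\hat\mu_\pi/\gamma_\pi:\pi\text{ anchored}\}$. Lemma B.2, applied to indicators, shows that $\bar\mu>0$. Put $v=1/(SA\bar\mu)$. First-order optimality gives
$$\langle\hat\mu_\pi,v\rangle\le\gamma_\pi\quad\text{for every anchored }\pi.\tag{B.5}$$
By Lemmas B.2 and A.1, there is $g$ of span at most $30D$ with
$$v-5c\le\hat\nabla g.\tag{B.6}$$
For a flow $\mu$ of $P$, Lemma A.3 gives $0.9\langle\mu,v\rangle\le5\langle\mu,c\rangle+\langle\mu,w\rangle$. By Lemma B.1 and accuracy,
$$\langle\mu,v\rangle\le12\langle\mu,\epsilon+\Delta\rangle.\tag{B.7}$$

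By Carathéodory's theorem, $\bar\mu$ is a mixture over at most $SA+1$ anchored policies. List a policy with mixture weight $a$ exactly $\lceil SAa\rceil$ times, and repeat entries until the list has length $J$. This defines $\pi_1,\dots,\pi_J$. We set $\omega_i=\epsilon/\gamma_{\pi_i}$. By construction,
$$\sum_i\hat\mu_{\pi_i}/\gamma_{\pi_i}\ge SA\bar\mu=1/v.\tag{B.8}$$

### B.4 Proof of Parts (b) and (c)

Fix $\pi=\pi_i$ with anchor $z$, and write $\gamma=\gamma_\pi$. For any $f$, the function
$$g_f(s)=\hat{\mathbb E}^\pi_s\sum_{t<\tau_z}\big(f-\langle\hat\mu_\pi,f\rangle\big)$$
solves the Poisson equation $\hat\nabla g_f=f-\langle\hat\mu_\pi,f\rangle$ on the pairs of $\pi$. For $f=c$, anchoring gives $|g_f|\le K$. For $f=v(y)\mathbf 1_y$, (B.5) and (B.6) give $-K\le g_f\le5K+30D\le6K$.

Apply Lemma A.3 to $g_c$ and to each $-g_{v(y)\mathbf 1_y}$. Its error term is at most $147KS\iota/N\le\zeta w$. Adding $\zeta$ times (B.1) gives functions $G_c,G_y$ of span at most $8K$ such that, on the pairs of $\pi$,
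$$0.88c-\gamma\le\nabla G_c,\qquad0.9\,v(y)\hat\mu_\pi(y)-v(y)\mathbf 1_y-2\zeta c\le\nabla G_y.$$

Consider a run of length $u\ge\omega_i\Gamma/\epsilon=\Gamma/\gamma$, so that $96K\iota\le\zeta\gamma u$. Lemma A.2, applied to the first inequality, gives $\sum c\le2\gamma u$. Applied to (B.1), it then gives $\sum\Delta\le5\gamma u$, which is part (b). Applied to the second inequality, it shows that the number $n_y$ of visits to $y$ in the run satisfies
$$v(y)\,n_y\ge0.8\,v(y)\hat\mu_\pi(y)\,u-5\zeta\gamma u.$$

Sum this over the runs in part (c), and use (B.8). The new counts $N'$ satisfy
$$v(y)N'(y)\ge(0.4-5\zeta J)\,\epsilon W=\epsilon W/4.$$
Let $\mu$ be a flow of $P$ and put $a=\langle\mu,\Delta\rangle\le1$. By (B.7),
$$\langle\mu,1/N'\rangle\le48(1+a/\epsilon)/W.$$
By stationarity,
$$\langle\mu,\sigma^2\rangle=\langle\mu,h^2-(Ph)^2\rangle\le2D\langle\mu,|\nabla h|\rangle\le4D.$$
Cauchy–Schwarz and $W\ge(48\Gamma)^2$ now give
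$$\Big\langle\mu,\sigma\sqrt{\iota/N'}+\Gamma/N'\Big\rangle\le\Big(\sqrt{\frac{192D\iota}W}+\frac{48\Gamma}W\Big)\Big(1+\frac a\epsilon\Big)\le\frac{e(W)}{10}\Big(1+\frac a\epsilon\Big).$$
If $e(W)\le\epsilon$, this is at most $(e(W)+a)/10$. Otherwise the data were already $e(W)$-accurate. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3.1

**Feasibility.** There are at most $SA+J(R+1)+J(k-1)\le7SAL\le n/4$ special tasks. Step 2 uses at most $n/2$ regular agents, and each deployment in step 3 uses at most $n/4$. A regular agent switches once by time $t_0$, and then at $t_1,\dots,t_{k-1}$. A reserve agent makes $k-1$ scheduled switches and at most one more. Each light run of step 5 lies in $[t_j,t_{j+1}]$, starts by $t'_j$, and ends no earlier than $t'_j$.

**Accuracy.** We work on the good event. Consider a deployment at strength $q$, observed for $u$ steps. In step 2 we take $u=u_0$. In step 3 we take both $u=t'_j-t_j$ and $u=t_{j+1}-t_j$, for $j\le k-2$.

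Each non-light policy has then been run by $\lfloor q\omega_i\rfloor$ agents for $u$ steps. Each light policy has completed a run of $\lfloor q\omega_iu\rfloor$ steps.

By (2.1) and $t_0\ge\sqrt{T/n}$, we have $u\ge u_0\ge n(48\Gamma)^2$. The accuracy used for the design is either $1$ or $e(W')$ with $u_0\le W'\le nu$. Hence $1/(nT)\le\epsilon\le1$ and $\epsilon u\ge\sqrt{u/n}\ge2\Gamma$. Since $\omega_i\ge\epsilon/2$, rounding loses at most a factor of two, and every run is long enough for Proposition 3.1(b).

Part (c) therefore applies with $W=qu$. By induction from Lemma A.4, every design is computed from data of its stated accuracy. By (3.1) and $q^*\ge n/(24SA)$, the accuracy at each switching time $t$ of either grid is $O(L\sqrt{b/t})$.

**Regret.** We bound the team's total regret in four parts.

1. Regular agents lose at most $t_0$ each before $t_0$. Reserve agents lose at most $t'_0$ each before $t'_0$.
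2. By part (b), the regular agents of ramp-up stage $i\ge1$ have total gap at most $5J2^i\,e(2^{i-1}u_0)\,t_1$ until $t_1$. These terms grow geometrically, and sum to $O(n\epsilon_0t_1)=O(nLB_k)$.
3. By parts (a) and (b), the policies of step 3 at $t_j$, including the light ones, have total gap $O(n\epsilon_jt_{j+1}+nD\iota)=O(nLB_k)$.
4. By part (a), each greedy run of a reserve agent has total gap $O(LB_{k-1})$.

There are $k\le L$ phases and $7SAL$ reserve agents. Passing from gaps to regret costs $O(D)$ per agent, as does failure of the good event. Dividing by $n$ proves the theorem. ∎

### C.2 Proof of Theorem 3.2

Perform discovery with the agents taking turns, at a cost of $\lceil SA/n\rceil$ switches each. Use the grid $t_j$ for $k=k^*$, and put $t_{-1}=\lfloor t_0/2\rfloor$. At the start of each window $[t_{j-1},t_j)$, whose length is $u\ge t_j/2$, compute a design and proceed as follows.

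- If $n\ge J$, give each $\pi_i$ to $\lfloor n/J\rfloor$ agents for $\lfloor\omega_iu\rfloor$ steps, and set $W=\lfloor n/J\rfloor u$.
- If $n<J$, set $W=u/\lceil J/n\rceil$. Each agent runs at most $\lceil J/n\rceil$ policies in turn, running $\pi_i$ for $\lfloor\omega_iW\rfloor$ steps.

Agents follow the greedy policy for the rest of the window. The first design uses $\epsilon=1$, and each later one uses $e(W)$ from the previous window.

In both cases $nu/(2J)\le W\le nu/J$. As above, (2.1) gives $W\ge(48\Gamma)^2$ and $\epsilon u\ge2J\Gamma$, so Proposition 3.1 applies inductively. The first window ends at $t_0=O(\sqrt{bT})$. Every later window costs $O(\epsilon u+D\iota)=\tilde O(B_{k^*})$ per agent. There are $k^*+1$ windows, each using at most $\lceil J/n\rceil+1$ switches per agent. ∎

## D Proof of Theorem 4.1

### D.1 Construction

In all trees below, action 1 goes left and the other actions go right.

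**Maze.** All agents start at the root of a complete binary tree leading to $Q$ *locks*. Each lock is a chain of $2\ell$ states, where $\ell=\lceil8\ln(8nS)\rceil$. In each lock state, one secret action advances and all others stay put. The last state of a lock leads back to the root, except in one lock, where it leads to the *junction*. We take $Q$ to be the largest power of two with $Q(2\ell+1)\le S/2$.

**Circuit.** Fix $0\le\kappa\le k^*$, and put $F=\kappa+1$ and $\xi=8F/D$. At the junction, action 1 enters a sequence of stations $j=0,\dots,\kappa$, and the other actions lead to the maze root. The last station leads back to the junction.

Each station consists of a complete binary tree and a *rich* state. An *arm* is a leaf together with an action. Playing an arm moves to the rich state with probability $\xi$, and otherwise stays at the leaf. One special arm in station $j$ has probability $\xi(1+\epsilon_j)$ instead, where $0<\epsilon_j\le1$. The rich state pays reward 1 and moves on with probability $\xi$. All other rewards are zero.

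We use the largest equal trees that fit in $S/2$ states, so each station has $m\ge SA/(10F)$ arms. The secret actions, the exit lock and the special arms are independent and uniform.

Any state can be reached from any other in expected time $4F/\xi+O(\ell+F\log S)\le D$. An optimal lap of the circuit earns $F/\xi$ in expectation and has expected length at most $3F/\xi$, so $\lambda^*\ge1/3$.

Let $\mathcal M_j$ be the MDP with no special arm in station $j$, and let $\lambda_j$ be its optimal gain. It satisfies the same bounds, and its optimal lap is longer by at least $\epsilon_j/(2\xi)$. Hence
$$\lambda^*-\lambda_j\ge\epsilon_j/(18F).\tag{D.1}$$

### D.2 Useful Lemmas

**Lemma D.1. (Maze)** With probability at least $1/2$, no agent reaches the junction before the team has made $c_0SA$ switches.

*Proof.* An initial policy passes the first half of its lock with probability $A^{-\ell}$. So with probability at least $7/8$, no initial policy does. An agent that plays a wrong lock action stays there until it switches. On this event, the number of distinct wrong pairs tried in second halves of locks is at most the number of switches.

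Order trials by time and then by agent. At each lock state, the secret action is uniform among the untried actions until it is found. We may therefore generate the process from independent uniform ranks $R_s\in\{1,\dots,A\}$, where the $R_s$-th distinct action tried at $s$ succeeds. Likewise, the exit lock has a uniform rank in the order in which locks are completed.

By Hoeffding's inequality and a union bound, with probability at least $1-Qe^{-\ell/8}\ge7/8$, every lock has $\sum(R_s-1)\ge\ell(A-1)/4$ over its second half. The rank of the exit lock exceeds $Q/4$ with probability at least $3/4$. On all three events, reaching the junction takes at least $Q\ell(A-1)/16=\Omega(SA)$ switches. ∎

Next, consider any guess of the special arm of station $j$, based on at most $nu$ observations of that station. We have $\mathrm{kl}(\xi,\xi(1+\epsilon_j))\le2\xi\epsilon_j^2$. Comparing with $\mathcal M_j$ by the chain rule and Pinsker's inequality, and averaging over the special arm as in [3], gives
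$$\mathbb P(\text{the guess is correct})\le1/m+\epsilon_j\sqrt{\xi nu/m}.\tag{D.2}$$

Set $\tau_{-1}=0$ and $\tau_j=\lfloor\frac12bx^{\alpha_\kappa/\alpha_j}\rfloor$ for $0\le j\le\kappa$. Then $\tau_j\ge2\tau_{j-1}$ and $\tau_\kappa=\lfloor T/2\rfloor$. For a small constant $c_1$, take $\epsilon_0=1$ and $\epsilon_j=c_1F^{-2}\sqrt{b/\tau_{j-1}}$ for $j\ge1$. These choices give
$$\epsilon_j(\tau_j-\tau_{j-1})=\Omega(B_\kappa/F^2).\tag{D.3}$$

**Lemma D.2. (Circuit)** Condition on the history at a stopping time that is at most $T/2$, by which no agent has entered a station. An agent with at most $\kappa$ switches left has expected remaining regret $\Omega(B_\kappa/F^3)$.

*Proof.* Restart the clock at the stopping time. The special arms are still independent and uniform. Following a policy from the root of station $j$ selects exactly one arm. Let $E_j$ be the event that the agent's policy at time $\tau_{j-1}$ selects a wrong arm there. By (D.2), $\mathbb P(E_j^c)\le1/(4F)$, so all the $E_j$ hold with probability at least $3/4$.

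Let $U_j$ be the number of steps for which the agent keeps that policy from time $\tau_{j-1}$, capped at $\tau_j-\tau_{j-1}$. On $E_j$, it can play the special arm of station $j$ during these steps only while finishing a visit already in progress. This takes expected time at most $D$, after which it evolves as in $\mathcal M_j$.

By optional stopping, its expected reward in these $U_j$ steps is at most $\lambda_j$ times their expected number, plus $2D$. Each intervening stretch has expected regret at least $-D$. By (D.1), the expected regret is therefore at least
$$\sum_{j=0}^\kappa\frac{\epsilon_j}{18F}\,\mathbb E[\mathbf 1_{E_j}U_j]-O(FD).$$
There are $\kappa+1$ intervals and at most $\kappa$ switches, so $U_j=\tau_j-\tau_{j-1}$ for some $j$. The claim follows from (D.3) and (2.1). ∎

### D.3 Completing the Proof

**Budgets $k\le k^*$.** Lemma D.2 at time zero, with $\kappa=k$, gives $\mathcal R_k=\Omega(B_k/k^3)$.

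For the second term, take $\kappa=k-1$. Stop when an agent first reaches the junction, or at time $\lfloor T/2\rfloor$ if that is earlier. No reward has been earned so far. By Lemma D.1, with probability at least $1/2$ one of the following holds.

- The time is $\lfloor T/2\rfloor$, so every agent has already lost $\Omega(T)$.
- At least $c_0SA$ switches have been made. Then at least $c_0SA/k$ agents have at most $k-1$ switches left, and Lemma D.2 applies to each.

In all cases, every agent's expected remaining regret is at least $-D$. Therefore
$$\mathcal R_k\ge\Omega\big(\min\{1,SA/n\}\,B_{k-1}/k^4\big)-D.$$
The term $D$ is negligible by (2.1), and $k\le\log_2L$. This proves the first claim for $k\le k^*$.

**Budgets $k>k^*$.** It suffices to prove $\Omega(\sqrt{bT})$ with unlimited switching. Use one station, with $\epsilon_0=c_1\sqrt{b/T}$. By (D.2), a given agent plays the special arm at a given time with probability at most $1/300$.

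Each such play changes the expected next value of the bias of $\mathcal M_0$ by at most $\xi\epsilon_0D=8\epsilon_0$. By the optimality equation of $\mathcal M_0$, the agent's expected reward is at most $\lambda_0T+D+8\epsilon_0T/300$. By (D.1), its regret is at least $\epsilon_0T/36-D=\Omega(\sqrt{bT})$.

**Linear regret.** If $nk<c_0SA$, Lemma D.1 shows that the junction is never reached with probability at least $1/2$. The regret is then at least $T/6-D$. If all agents share one policy, they move identically through the deterministic maze. Lemma D.1 then applies to a single agent, and gives the same conclusion whenever $k<c_0SA$. ∎
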